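# Sharp Bounds on the Posterior-to-Prior Ratios for Inclusion Belief under Weighted Sampling without Replacement

Claude

*Autonomous unpublished manuscript*

***Abstract***

*Under bounded $\varepsilon$-differential privacy, an adversary who knows all but one member of a sample can change their belief in a target's inclusion by a factor of at most $e^{\varepsilon}$. We ask what happens when the adversary knows fewer members and the sample is drawn by ordinary weighted sampling without replacement. An adversary who knows nobody obeys the same bound, but one with partial knowledge does not. For samples of size $m$, we show that the largest possible posterior-to-prior ratio is $m^{\alpha+o(1)}$, where $(1+\alpha)\log(1+\alpha)-\alpha=e^{\varepsilon}$, and that the smallest is $m^{-(e-1)+o(1)}$. Knowing slightly more than $\log m$ members suffices to reach both extremes. The exponent $\alpha$ exceeds $e-1$ for every positive privacy budget, so no fixed budget keeps the ratio bounded as the sample grows.*

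## 1 Introduction

Differential privacy (Dwork et al., 2006) is often interpreted through its effect on the beliefs of a Bayesian adversary. Sørensen et al. (2026) study a sample of fixed size $m$ from a known finite population and bound the posterior-to-prior ratio $\mathscr R$ of the event that a target was sampled. Their adversary knows $m-1$ members. For pure differential privacy, their bounds give
$$e^{-\varepsilon}\le \mathscr R\le e^{\varepsilon}.\tag{1}$$
They regard this adversary as the worst case. In a survey, however, the natural prior is the published sampling design. The design makes inclusions dependent, and an adversary who knows only $k<m-1$ members may exploit this.

It is well known that, under correlated priors, a less informed adversary can learn more (Kifer and Machanavajjhala, 2011; Yang et al., 2015; Li et al., 2019). Ghosh and Kleinberg (2016) bound the effect for positively affiliated and weakly dependent priors and connect it to phase transitions. Song et al. (2017) control it through couplings. For fixed-size samples, Li et al. (2013) show that bounded differential privacy protects membership when the prior is a product measure conditioned on the sample size. Bun et al. (2022) study the separate question of whether survey designs amplify privacy.

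These results do not settle the case of *successive sampling* (Rosén, 1972), in which units are drawn one at a time with probability proportional to their weights. This is the design used by R's `sample` function. Its inclusion events can be positively correlated (Alexander, 1989), and the only previous guarantee we know for arbitrary weights is the group privacy bound $e^{(m-k)\varepsilon}$.

In this paper, we determine how far inclusion beliefs can move under successive sampling. We first show that $|\log\mathscr R|\le\min(k+1,m-k)\,\varepsilon$, so (1) holds both for $k=0$ and for $k=m-1$. Our main result is that, for every $k$ and all weights,
$$m^{-(e-1)-o(1)}\le\mathscr R\le m^{\alpha(\varepsilon)+o(1)},$$
where $\alpha(\varepsilon)$ is the positive solution of
$$h(\alpha)=e^{\varepsilon},\qquad h(u):=(1+u)\log(1+u)-u.\tag{2}$$
Both exponents are attained by a single noisy threshold query when $\log m\ll k\le m/2$. For orientation, $\alpha(0)=e-1$, $\alpha(0.1)\approx1.82$ and $\alpha(1)\approx3.12$.

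Section 2 sets up the framework. Section 3 treats adversaries who know few members, and Section 4 proves the polynomial bounds. Section 5 shows that they are sharp and that (1) can fail with probability tending to one. Section 6 discusses consequences and limitations.

## 2 Notation and Preliminaries

Let $P$ be a population of $n>m$ units. Let $\mathcal X$ be the collection of its $m$-subsets, with distance $d(x,x')=|x\setminus x'|$. A mechanism assigns an output distribution $P_x$, with density $p_x$, to each $x\in\mathcal X$.

**Definition 1 (Bounded differential privacy).** A mechanism satisfies $(\varepsilon,\delta)$-differential privacy if $P_x(E)\le e^\varepsilon P_{x'}(E)+\delta$ for all events $E$ whenever $d(x,x')=1$. The case $\delta=0$ is called $\varepsilon$-differential privacy.

**Definition 2 (Successive sampling).** Given weights $w_j>0$, draw units independently with probabilities proportional to $w_j$. The successive sample $X$ consists of the first $m$ distinct units drawn.

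Equivalently, the units arrive at independent exponential times with rates $w_j$, and $X$ consists of the first $m$ arrivals (Gordon, 1983). We call this the *race*, and we write $w(A)=\sum_{j\in A}w_j$.

The adversary knows the weights and the event $\mathcal A=\{x^-\subset X\}$, where $|x^-|=k\le m-1$. The target is a unit $i\notin x^-$, with inclusion event $I_i=\{i\in X\}$. For an output $z$, the ratio of interest is
$$\mathscr R(z)=\frac{\mathbb P(I_i\mid z,\mathcal A)}{\mathbb P(I_i\mid\mathcal A)}.$$

**Definition 3 (Admissible likelihood).** A function $F:\mathcal X\to(0,\infty)$ is $\varepsilon$-admissible if $F(x)\le e^{\varepsilon d(x,x')}F(x')$ for all $x,x'$. The belief it induces is
$$B(F)=\frac{\mathbb E[F(X);I_i\cap\mathcal A]}{\mathbb E[F(X);\mathcal A]}.$$

Under $\varepsilon$-differential privacy, $F(x)=p_x(z)$ is $\varepsilon$-admissible for almost every output $z$, and
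$$\mathscr R(z)=\frac{B(F)}{B(1)}=\frac{\mathbb E[F(X)\mid I_i\cap\mathcal A]}{\mathbb E[F(X)\mid\mathcal A]}.\tag{3}$$
Conversely, every admissible $F$ arises from the mechanism that answers "yes" with probability $cF(x)$, for small $c>0$. We let $R^+_{m,k}(\varepsilon)$ and $R^-_{m,k}(\varepsilon)$ be the supremum and infimum of (3) over all $n$, weights, $x^-$, $i$ and $\varepsilon$-admissible $F$.

#### Example: Conditional Poisson sampling

Given odds $\lambda_j>0$, the conditional Poisson sample $Y_s$ equals an $s$-set $y$ with probability proportional to $\prod_{j\in y}\lambda_j$. By the monotonicity theorem of Efron (1965), $Y_{s-1}$ and $Y_s$ can be coupled so that $Y_{s-1}\subset Y_s$.

Apply this to the population without $j$. The laws of $Y_s$ given $j\in Y_s$ and given $j\notin Y_s$ can then be coupled to differ by one swap. Hence inclusion events are pairwise negatively correlated, and for $\varepsilon$-admissible $F$,
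$$e^{-\varepsilon}\le\frac{\mathbb E[F(Y_s)\mid j\notin Y_s]}{\mathbb E[F(Y_s)]}\le e^{\varepsilon},\tag{4}$$
and likewise given $j\in Y_s$.

Conditioning on known members leaves a conditional Poisson sample, so this design satisfies (1) for every $k$. So do Sampford and Pareto sampling. They are strongly Rayleigh (Brändén and Jonasson, 2012) and therefore admit the same one-swap couplings (Pemantle and Peres, 2014).

## 3 Adversaries Who Know Few Members

Ben-Hamou et al. (2018) study successive samples by coupling them to the underlying independent draws. We use the same representation and show that learning of one member amounts to overwriting at most one draw.

**Theorem 1.** *Under successive sampling and $\varepsilon$-differential privacy, almost surely*
$$|\log\mathscr R|\le\min(k+1,\,m-k)\,\varepsilon.$$

*Proof.* By (3), it suffices to couple the laws of $X$ given $\mathcal A$ and given $I_i\cap\mathcal A$ within distance $\min(k+1,m-k)$. Any coupling achieves $m-k$.

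Normalise $w(P)=1$ and let $J_1,J_2,\dots$ be independent draws. Fix a set $S$ with $|S|\le m$. Let $g(A)$ be the probability that $S\subset X$, given that the distinct units drawn so far form the set $A$. Conditionally on $S\subset X$, the next draw equals $j$ with probability $w_j\,g(A\cup\{j\})/g(A)$.

For $j\notin A\cup S$, we have $g(A\cup\{j\})\le g(A)$. Indeed, suppose that $S\setminus A$ is among the first $m-|A|-1$ arrivals from $P\setminus(A\cup\{j\})$. It is then among the first $m-|A|$ arrivals from $P\setminus A$.

The conditional probability of drawing $j$ therefore exceeds $w_j$ only for $j\in S\setminus A$. Using a maximal coupling at each step, we obtain the conditioned sequence from $(J_s)$ by overwriting at most $|S|$ entries with elements of $S$.

Do this for $S=x^-$ and for $S=S':=x^-\cup\{i\}$, with the same $(J_s)$. Let $Y$ consist of the first $m$ distinct values of $(J_s)$ outside $S'$, or all of $P\setminus S'$ if that set is smaller. Suppose $|Y|=m$ and a conditioned sequence is still running when the last element of $Y$ appears. It has then collected at least $m-|S|$ elements of $Y$, so it can take no further unit outside $S'$. In every case, both samples lie in $Y\cup S'$. This set has at most $m+k+1$ elements, so their distance is at most $k+1$. ∎

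## 4 Posterior-to-Prior Ratio Bounds for Every Adversary

We now prove bounds that do not depend on $k$. Given the time $T$ of the $(m+1)$th arrival, the sample behaves like a conditional Poisson sample. The main task is therefore to bound how far a release can move the adversary's belief about $T$.

In this section, $A\lesssim A'$ means $A\le m^{o(1)}A'$, and $A\approx A'$ means that this holds in both directions. All asymptotic estimates are uniform in $n$, $k$, the weights, $x^-$, $i$ and the likelihoods. They may depend on the privacy budgets and on other fixed constants. We repeatedly use the *likelihood ratio order*: if the ratio of two densities is non-increasing, the first is stochastically smaller.

#### Describing the posterior through the race

Put $r=m-k$ and $v=w_i$. Label the units of $U=P\setminus(x^-\cup\{i\})$ as $1,2,\dots$ so that $w_1\ge w_2\ge\cdots$. Sums over labels run over $U$. Define
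$$y^*=\{1,\dots,r\},\qquad x^*=x^-\cup y^*,\qquad b=v+\sum_{j>r}w_j,\qquad b_1=\sum_{j\ge r}w_j.$$
For every unit, let $q_j(t)=1-e^{-w_jt}$ and $\lambda_j(t)=e^{w_jt}-1$. A set as a subscript denotes a product over that set. Differentiation gives three facts.

- If $w_j\le w_l$, then $\lambda_j/\lambda_l$ is non-increasing and at most $w_j/w_l$, while $q_j/q_l$ is non-decreasing.
- The function $tq_j'/q_j$ is decreasing, with values in $(0,1)$.
- We have $1/t\le\lambda_j'/\lambda_j\le w_j+1/t$.

The pair $(X,T)$ has density $W_xe^{-W_xt}q_x(t)$, where $W_x=w(P\setminus x)$. For an $r$-subset $y$ of $U$, we write $W_y$ and $F(y)$ for the values at $x^-\cup y$. Note that $W_y\ge b$. We normalise all likelihoods by $F(x^*)=1$ and set
$$f(t)=e^{-bt}q_{x^*}(t),\qquad \xi_y=\frac{\lambda_y}{\lambda_{y^*}},\qquad \Xi_F=\sum_yF(y)\xi_y\ \ge1.$$
Each $\xi_y$ is non-increasing, and $e^{-W_yt}q_{x^-\cup y}=f\xi_y$.

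For fixed $t$, let $Y_s$ be the conditional Poisson sample from $U$ with odds $\lambda_j(t)$, and let $e_s(t)$ be its normalising constant. Define
$$\zeta=\frac{e_{r-1}}{e_r},\qquad\psi=\lambda_i\zeta,\qquad V_s=\mathbb E\,w(U\setminus Y_s).$$

Write $A_0(F)=\mathbb E[F;I_i^c\cap\mathcal A]=\int g_0^F\,dt$ and $A_1(F)=\mathbb E[F;I_i\cap\mathcal A]=\int g_1^F\,dt$, where the integration variable is the value of $T$. Summing the joint density gives
$$g_0^F=f\sum_yF(y)W_y\xi_y,\qquad g_1^F=f\,\Xi_1\,\psi\;\mathbb E\big[F(x^-\cup\{i\}\cup Y_{r-1})\,w(U\setminus Y_{r-1})\big].$$
By (4) and the coupling $Y_{r-1}\subset Y_r$,
$$g_0^F\approx f\,\Xi_F\,(v+V_r),\qquad g_1^F\approx f\,\Xi_F\,\psi\,V_{r-1}.\tag{5}$$

**Lemma 1.** *Let $\eta_j=\mathbb P(j\notin Y_{r-1})$, $H=\sum_{j\le r}1/\lambda_j$ and $\Lambda=1+\log(1+r/\zeta)$. Then $\eta_j\le1/(\lambda_j\zeta)$, and the following hold.*

*(a) The function $t\zeta(t)$ is non-increasing, and $-\zeta'(t)/\zeta(t)\le\Lambda(s)/s$ for $t\ge s$.*

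*(b) We have $\zeta\le H\le\big(r+(1+\log r)\,b/w_r\big)\zeta$ and $\zeta\ge1/(e^{b_1t}-1)$.*

*(c) If $\zeta(t)\le1$, then $\sum_{j\le r}\eta_j\le1+2bt$ and $\sum_{j\le r}e^{-w_jt}\le(1+3bt)\zeta$.*

*(d) The function $V_{r-1}$ is non-increasing.*

*Proof.* Let $\pi_j=\mathbb P(j\in Y_r)$. Directly from the definitions, $\pi_j=\zeta\lambda_j\eta_j$, which gives the first claim. By the coupling, the numbers $\Delta_j=\pi_j-(1-\eta_j)$ form a probability vector, and $\Delta_j\le\eta_j$.

(a) We have $-\zeta'/\zeta=\sum_j\Delta_j\lambda_j'/\lambda_j\ge1/t$. By Jensen's inequality,
$$-\frac{t\zeta'}{\zeta}\le1+\sum_j\Delta_j\log(1+\lambda_j)\le1+\log\Big(1+\sum_j\eta_j\lambda_j\Big)=\Lambda.$$
Also $\Lambda'\le-\zeta'/\zeta\le\Lambda/t$, so $\Lambda(t)/t$ is non-increasing.

(b) The sample $Y_{r-1}$ misses a unit of $y^*$, so $1\le\sum_{j\le r}\eta_j\le H/\zeta$. For $j\le r$, the sample $Y_r$ contains at least $s=r-j+1$ labels that are at least $j$. Thus
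$$s\le\zeta\sum_{l\ge j}\lambda_l\le\zeta\lambda_j\,(s+b/w_r).$$
Dividing by $s\lambda_j$ and summing bounds $H$. For the last claim, take $j=r$ and use $\sum_{l\ge r}\lambda_l\le e^{b_1t}-1$.

(c) Here $1-\eta_j\le\pi_j\le\min(1,\lambda_j)\le2w_jt$. Hence $\sum_{j\le r}\eta_j=1+\sum_{j>r}(1-\eta_j)\le1+2bt$, and
$$\sum_{j\le r}e^{-w_jt}\le\sum_j\pi_je^{-w_jt}=\zeta\sum_jq_j\eta_j\le(1+3bt)\zeta.$$

(d) Let $C_{jl}\le0$ be the covariances of the inclusion indicators of $Y_{r-1}$. Since its size is fixed,
$$V_{r-1}'=\sum_{j<l}C_{jl}\,(w_j-w_l)\Big(\frac{\lambda_j'}{\lambda_j}-\frac{\lambda_l'}{\lambda_l}\Big)\le0.\qquad∎$$

Let $T^*$ have density proportional to $f$. This is the law of $T$ given $X=x^*$. The function $\kappa(t)=tq_{x^*}'/q_{x^*}$ is decreasing with values in $(0,m)$. So there is a unique $t^\circ$ with $bt^\circ=1+\kappa(t^\circ)$, and $bt^\circ\le m+1$.

**Lemma 2.** *For $\gamma>0$, we have $\mathbb P(T^*>(1+\gamma)t^\circ)\le e^{-\gamma}$. For $t\le t'\le t^\circ$,*
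$$f(t')\ge\frac{t}{t'}\,f(t)\exp\big(bt\,h(t'/t-1)\big).$$

*Proof.* For $t\ge t^\circ$, we have $f'/f=\kappa(t)/t-b\le-1/t^\circ$, which gives the tail bound. For $s\le t'\le t^\circ$, we have $1+\kappa(s)\ge bt'$. Therefore
$$\log\frac{t'f(t')}{tf(t)}=\int_t^{t'}\big(1+\kappa(s)-bs\big)\frac{ds}s\ge bt'\log\frac{t'}t-b(t'-t).\qquad∎$$

We compare all posterior odds with the single number
$$\Psi=\mathbb E\,\underline\psi(T^*),\qquad\text{where }\underline\psi(t)=\inf_{s\le t}\psi(s).$$

**Lemma 3.** *Let $F$ be admissible.*

*(a) If $v>w_r$, then $B(F)\lesssim mv/b_1$ and $A_1(F)/A_0(F)\gtrsim v/b_1$.*

*(b) If $v\le w_r$, then $B(F)\lesssim vt^\circ$ and $A_1(F)/A_0(F)\gtrsim\Psi$.*

*Proof.* We start with the upper bounds. Let $Y'$ be the first $r-1$ arrivals from $U$, let $\tau$ be the time of the $r$th, and put $F'=F(x^-\cup\{i\}\cup Y')$. Then $A_1(F)=\mathbb E[F'q_{x^-}(\tau)q_i(\tau)]$.

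If all known units arrive before $\tau$, then $X\supset x^-\cup Y'$. Hence $A_0(F)+A_1(F)\ge e^{-\varepsilon}\mathbb E[F'q_{x^-}(\tau)]$. Since $q_i(\tau)\le v\tau$, the belief $B(F)$ is at most $e^\varepsilon v$ times the largest mean among the densities proportional to
$$q_{x^-\cup y'}(t)\,e^{-w(U\setminus y')t},\qquad |y'|=r-1.$$
The ratio of such a density to $t^{m-1}e^{-b_1t}$ is non-increasing, so its mean is at most $m/b_1$. Its ratio to $f$ is proportional to $(\lambda_{y'}/\lambda_{\{1,\dots,r-1\}})(e^{vt}/\lambda_r)$. When $v\le w_r$, this is also non-increasing, so the mean is at most $\mathbb ET^*\le2t^\circ$.

Now let $v>w_r$. Every sample in $I_i^c\cap\mathcal A$ contains a label $j\ge r$. In the product formula for the probability of an ordered sample, replacing $j$ by $i$ multiplies the numerator by $v/w_j$ and increases no denominator. Summing over $j\ge r$ gives $A_0(F)\le e^\varepsilon(b_1/v)A_1(F)$.

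Finally, let $v\le w_r$. Then $V_{r-1}\ge\max(V_r,w_r)\ge(v+V_r)/2$, so $g_1^F\gtrsim\underline\psi\,g_0^F$ by (5). Both $g_0^F/f$ and $\underline\psi$ are non-increasing, so $\int\underline\psi\,g_0^F\ge\Psi A_0(F)$. ∎

#### Polynomial bounds on the ratio

**Theorem 2.** *Fix $\varepsilon,\varepsilon'\ge0$. If $F$ is $\varepsilon$-admissible and $G$ is $\varepsilon'$-admissible, then $B(F)/B(G)\le m^{\alpha(\varepsilon)+o(1)}$. In particular, uniformly in $k$,*
$$R^+_{m,k}(\varepsilon)\le m^{\alpha(\varepsilon)+o(1)},\qquad R^-_{m,k}(\varepsilon)\ge m^{-(e-1)-o(1)}.$$

*Proof.* The two consequences follow by taking $G=1$ and $F=1$, respectively.

Fix $a>\alpha(\varepsilon)$ and $\gamma>0$, and put $a'=a+\gamma(3+a)$. It suffices to prove $B(F)/B(G)\lesssim m^{a'}$. We use
$$\frac{B(F)}{B(G)}\le1+B(F)\,\frac{A_0(G)}{A_1(G)}.\tag{6}$$

*Step 1: two immediate cases.* If $v>w_r$, then (6) is $\lesssim m$ by Lemma 3(a). Assume from now on that $v\le w_r$.

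Let $t^*=(1+\gamma)t^\circ$. Lemmas 2 and 1(a), together with $\lambda_i(t)\ge vt$, give
$$\Psi\gtrsim\underline\psi(t^*)\ge vt^*\zeta(t^*).\tag{7}$$
By Lemma 3(b), the quantity (6) is then $\lesssim1+1/\zeta(t^*)$. We may therefore assume $\zeta(t^*)<m^{-a'}$.

*Step 2: a time scale.* Put $L=\log m$. By Lemma 1(a), $\zeta$ decreases from $\infty$ to $0$. Define $t_0$ by $\zeta(t_0)=L^{-2}$. The same lemma gives
$$-\zeta'(t)/\zeta(t)\le(1+o(1))L/t_0\qquad(t\ge t_0).\tag{8}$$
Since $\zeta(t^*)<m^{-a'}$, it follows that $t^*\ge(1+a'-o(1))t_0$. For large $m$, this implies
$$t^\circ\ge(1+a)t_0.\tag{9}$$

By Lemma 1(c), $e^{-w_rt^*}=O(m^{1-a'})$, so $w_rt^*\ge1$ and $b/w_r=O(m)$. Lemma 1(b) then yields $\zeta\le H\lesssim m\zeta$. Because $v\le w_r$, the function $\lambda_iH$ is non-increasing. Hence $\psi(t)\lesssim m\,\psi(s)$ for $s\le t$. Using (8) for $s>t$, we obtain
$$\psi(t)\lesssim m^{u}\,\underline\psi(t+ut_0)\qquad\text{for }t\ge t_0,\ u\in\{a,a'\}.\tag{10}$$

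Lemma 1(b) also gives $b_1t_0\ge1$, so $1/(w_rt_0)=O(m)$. Let $Z=3e^{\max(\varepsilon,\varepsilon')}$. Treating $w_jt_0\ge1$ and $w_jt_0<1$ separately, we find $\log(1+Z/\lambda_j(t_0))=O(L)\,e^{-w_jt_0}$ for $j\le r$. By Lemma 1(c),
$$\prod_{j\le r}\big(1+Z/\lambda_j(t_0)\big)\le e^{o(1)(1+bt_0)}.$$
We also have $\prod_{j>r}(1+\lambda_j(t_0))\le e^{bt_0}$ and $1/q_j=1+1/\lambda_j$. Therefore
$$\sum_yZ^{|y\setminus y^*|}\xi_y(t_0)\le e^{bt_0+o(1)(1+bt_0)},\qquad q_{x^-}(t_0)\le f(t_0)\,e^{bt_0+o(1)(1+bt_0)}.\tag{11}$$

Let $N$ count the labels $j>r$ that arrive by time $t_0$. If $T\le t_0$ and $\mathcal A$ occurs, then all known units have arrived by $t_0$ and $F(X)\le e^{\varepsilon(N+1)}$. Moreover, $\mathbb Ee^{\varepsilon N}\le\exp((e^\varepsilon-1)bt_0)$. By independence and (11),
$$\int_0^{t_0}g_0^F\lesssim f(t_0)\,e^{(e^\varepsilon+o(1))bt_0},\qquad\int_0^{t_0}g_1^F\lesssim\psi(t_0)f(t_0)\,e^{(e^\varepsilon+o(1))bt_0}.\tag{12}$$
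In the second bound the target must also have arrived, and we used $q_i(t_0)\le L^2\psi(t_0)$.

*Step 3: the case $bt_0<1$.* By (11), $1\le\Xi_F(t)=O(1)$ for $t\ge t_0$. So (5) gives $g_0^F\approx g_0^1$ and $g_1^F\approx g_1^1$ on $[t_0,\infty)$.

Considering the event that exactly $m$ units have arrived at time $t_0$ shows that
$$\int_{t_0}^\infty g_0^1\ge f(t_0),\qquad \int_{t_0}^\infty g_1^1\ge\psi(t_0)f(t_0).$$
Together with (12), this gives $A_s(F)\approx\int_{t_0}^\infty g_s^1$ for $s=0,1$. The same holds for $G$, so $B(F)\approx B(G)$.

Assume henceforth that $bt_0\ge1$. We have $B(F)\le A_1(F)/A_0(F)$ and $A_0(F)\ge b\int f\,\Xi_F$. By (6) and Lemma 3(b), it remains to show that
$$A_1(F)\lesssim m^{a'}\,\Psi\,b\int_0^\infty f\,\Xi_F.\tag{13}$$
Note that $\int f\underline\psi=\Psi\int f\le\Psi\int f\,\Xi_F$.

*Step 4: times before $t_0$.* Fix $a_0\in(\alpha(\varepsilon),a)$, so that $h(a_0)>e^\varepsilon$. For $t\in[(1+a_0)t_0,(1+a)t_0]$, Lemma 2 and (9) give $f(t)\gtrsim f(t_0)e^{h(a_0)bt_0}$. By (10) and (12), for each such $t$,
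$$\int_0^{t_0}g_1^F\lesssim m^a\,\underline\psi(t)f(t).$$
The interval has length at least $(a-a_0)/b$. Averaging over it gives $\int_0^{t_0}g_1^F\lesssim m^ab\int f\underline\psi$, as required for (13).

*Step 5: times after $t_0$.* We first bound $V_{r-1}(t_0)=\sum_jw_j\eta_j$.

- The labels $j>r$ contribute at most $b$.
- The labels $j\le r$ with $w_jt_0\le2L$ contribute at most $2L(1+2bt_0)/t_0$, by Lemma 1(c).
- The rest contribute at most $1/t_0$ for large $m$, since $\eta_j\le L^2/\lambda_j$.

By Lemma 1(d), it follows that $V_{r-1}(t)\lesssim b$ for all $t\ge t_0$. In view of (5), we must prove
$$\sum_y\int_{t_0}^\infty F(y)\,f\,\xi_y\,\psi\,dt\lesssim m^{a'}\Psi\int_0^\infty f\,\Xi_F.\tag{14}$$
We cover the pairs $(y,t)$ by three classes.

(i) *Pairs with $W_yt\le b(t+at_0)$.* Here $\psi(t)\lesssim m^a\underline\psi(W_yt/b)$ by (10). If $t$ has density proportional to $f\xi_y$, then $s=W_yt/b$ has density proportional to $e^{-bs}q_{x^-\cup y}(bs/W_y)$. The rescaled weights $bw_j/W_y$ can be matched with weights of $x^*$ that are at least as large. So the ratio of this density to $f(s)$ is non-decreasing, and
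$$\int_0^\infty f\xi_y\,\underline\psi(W_yt/b)\,dt\le\Psi\int_0^\infty f\xi_y\,dt.$$
Multiplying by $F(y)$ and summing gives the bound (14) for this class.

(ii) *Pairs with $t\le3t_0$ and $t+at_0>t^\circ$.* Here $t^*\le t+a't_0$. So $\psi(t)\lesssim m^{a'}\underline\psi(t^*)\lesssim m^{a'}\Psi$ by (10) and (7), which again gives (14).

(iii) *The remaining pairs.* These satisfy $(W_y-b)t>abt_0$. Put $\sigma=\max(t_0/t,1/3)$. We have $\xi_y=e^{-(W_y-b)t}q_{y\setminus y^*}/q_{y^*\setminus y}$ and $q_j(\sigma t)\le q_j(t)\le3q_j(\sigma t)$. Hence
$$\xi_y(t)\le e^{-a(1-\sigma)bt_0}\,3^{|y\setminus y^*|}\,\xi_y(\sigma t),$$
and $\xi_y(\sigma t)\le\xi_y(t_0)$. Let $\Sigma(t)$ be the sum of $F(y)\xi_y(t)$ over this class. By (11),
$$\Sigma(t)\le\exp\big((1-a+a\sigma+o(1))\,bt_0\big).$$

If $t>3t_0$, then $\sigma=1/3$, and $\Sigma(t)\le1$ because $a>e-1>3/2$. Thus $f\Sigma\psi\lesssim m^af\underline\psi$ at $t$.

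If $t\le3t_0$, then $t'=t+at_0\le t^\circ$. Lemma 2 gives $f(t')\gtrsim f(t)\exp(bt_0\,h(a\sigma)/\sigma)$. By concavity of the logarithm,
$$\frac{h(a\sigma)}\sigma\ge(1+a\sigma)\log(1+a)-a\ge(1-a+a\sigma)+\big(\log(1+a)-1\big).$$
The last bracket is a positive constant, so $f(t)\Sigma(t)\lesssim f(t')$. By (10), $f(t)\Sigma(t)\psi(t)\lesssim m^af(t')\underline\psi(t')$.

After integration, class (iii) contributes $\lesssim m^a\int f\underline\psi$. This proves (14), hence (13) and the theorem. ∎

The bounds transfer to approximate differential privacy through the standard device of adding a constant to event probabilities.

**Corollary 1.** *Let $\varepsilon,\delta>0$ and write $R^\pm=R^\pm_{m,k}(\varepsilon)$. Under $(\varepsilon,\delta)$-differential privacy,*
$$\mathbb P\big(\mathscr R\notin[R^-/2,\,2R^+]\ \big|\ I_i\cap\mathcal A\big)\le\frac{2R^+\delta}{e^\varepsilon-1}.$$

*Proof.* Let $Q_1$ and $Q$ be the output laws given $I_i\cap\mathcal A$ and given $\mathcal A$, so that $\mathscr R=dQ_1/dQ$. With $c=\delta/(e^\varepsilon-1)$, the function $x\mapsto P_x(E)+c$ is $\varepsilon$-admissible. Therefore
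$$R^-(Q(E)+c)\le Q_1(E)+c\le R^+(Q(E)+c).$$
Taking $E=\{\mathscr R>2R^+\}$ gives $Q_1(E)\le2(R^+-1)c$. Taking $E=\{\mathscr R<R^-/2\}$ gives $Q_1(E)\le c$. ∎

## 5 The Risk of Failing the Ratio Bounds under a Noisy Count

A *noisy threshold query* counts the sampled units in a fixed class and adds Laplace noise of scale $1/\varepsilon$. It answers "yes" if the result exceeds a threshold $c$. This mechanism is $\varepsilon$-differentially private.

The construction below makes the known members very light, so their inclusion suggests that the race lasted a long time. The adversary is left with two explanations. Either the race ended early and the target was probably sampled, or it ended late and the target almost certainly was not. A noisy count distinguishes the two.

**Theorem 3.** *Fix $\varepsilon>0$, and let $k=k(m)\le m/2$ satisfy $k/\log m\to\infty$. In each case below, there are successive sampling designs and noisy threshold queries with the stated properties, conditionally on $\mathcal A$.*

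*(a) For any $a<\alpha(\varepsilon)$, we have $\mathbb P(I_i)\le m^{-a+o(1)}$ and $\mathbb P(I_i\mid\mathrm{yes})\to1$.*

*(b) For any $a\in[0,e-1)$, we have $\mathbb P(I_i)\sim m^{-a}/2$ and*
$$\mathbb P(\mathrm{yes}\mid I_i)\to1,\qquad\mathbb P(I_i\mid\mathrm{yes})\to1,\qquad\mathbb P(I_i\mid\mathrm{no})\le m^{-(e-1)+o(1)}.$$

*Consequently, $R^+_{m,k}(\varepsilon)=m^{\alpha(\varepsilon)+o(1)}$ and $R^-_{m,k}(\varepsilon)=m^{-(e-1)+o(1)}$.*

*Proof.* Put $L=\log m$, $r=m-k$ and $K=\min(k,\lfloor L^2\rfloor)$. For $\theta\in[2,1+\alpha(\varepsilon)]$, let $D=K/\theta$ and $\beta=D/L$. Then $\beta\to\infty$, and $e^{-\Omega(K)}$ is smaller than any power of $m$. The estimates below are uniform in $\theta$. The population consists of:

- $r$ heavy units of weight $1$;
- $N$ light units of weight $\beta/N$;
- the target, of weight $v=3/\sqrt L$;
- $K$ known units of weight $1/N$, and $k-K$ known units of weight $N$.

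The query counts the number $\ell$ of light units in the sample.

For fixed $m$, let $N\to\infty$. Then $N^Kq_{x^-}(t)\to t^K$, and the light arrivals become a Poisson process of rate $\beta$. By dominated convergence, $N^K\,\mathbb P(\,\cdot\,\cap\mathcal A)$ converges, as a measure on $(\ell,T,\mathbf 1_{I_i})$, to a measure $\mu$. Its densities on $I_i^c$ and on $I_i$ are
$$\mu_0(\ell,t)=t^K(\ell+\beta+v)\,e^{-vt}\,\frac{e^{-\beta t}(\beta t)^\ell}{\ell!}\binom r\ell e^{-\ell t}(1-e^{-t})^{r-\ell},$$
$$\mu_1(\ell,t)=t^K(\ell+\beta+1)(1-e^{-v t})\,\frac{e^{-\beta t}(\beta t)^\ell}{\ell!}\binom r{\ell+1}e^{-(\ell+1)t}(1-e^{-t})^{r-\ell-1}.$$
Thus $\mu$ is the law of the race without the known units, weighted by $T^K$, where $T$ is now the $(r+1)$th arrival time. It suffices to prove the claims for the normalised $\mu$ and then take $N$ large for each $m$. Put $t_\pm=L\pm\sqrt L$. Call the race *early* if $T\le t_+$ and *late* otherwise.

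*Late races.* For $t>t_+$, we have $e^\varepsilon\beta t\,re^{-t}=o(1)$ uniformly. Hence
$$\sum_\ell e^{\varepsilon\ell}\mu_0=O(\beta)\,t^Ke^{-\beta t},\qquad\sum_\ell e^{\varepsilon\ell}\mu_1=O(\beta)\,r\,t^Ke^{-(\beta+1)t}.$$
Let
$$\Gamma=(\theta L/e)^K=L^Ke^{D(h(\theta-1)-1)}.$$
By Stirling's formula, $K!/\beta^K=\Gamma m^{o(1)}$, and $(1+1/\beta)^{-K}=m^{-\theta+o(1)}$. Also, the event that exactly the heavy units have arrived at time $\theta L$ has $\mu$-mass at least $\Gamma m^{-o(1)}$. Therefore
$$\mu(\text{late})=\Gamma m^{o(1)},\qquad\mu[e^{\varepsilon\ell};\text{late}]=\Gamma m^{o(1)},\qquad\mu(\text{late},I_i)\le\Gamma m^{1-\theta+o(1)}.\tag{15}$$

*Early races.* For each fixed real $u$, we claim that
$$\mu[e^{u\ell};\text{early}]\le L^Ke^{D(e^u-1)+o(K)},\quad\text{with equality if }u\ge0.\tag{16}$$
Let $\ell_\pm$ be the Poisson counts at times $t_\pm$. Let $Z$ count the heavy units that have not arrived by $t_-$. It is binomial with mean at least $e^{\sqrt L}/2$.

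The event $T\le t_-$ requires $Z\le\ell_-$. Its probability is therefore at most $\mathbb Ee^{\ell_--Z}=e^{-\omega(K)}$. On early races $\ell\le\ell_+$, and on $\{T>t_-\}$ we have $\ell\ge\ell_-$. Since $t_\pm^K=L^Ke^{o(K)}$, the upper bound follows from the Poisson moment generating function.

For the lower bound, tilt the race by $e^{u\ell_-}$. This multiplies the light rate on $[0,t_-]$ by $e^u$. With tilted probability $1-o(1)$, we have $Z>\ell_-\ge1$ and all heavy units arrive by $t_+$. Then $t_-<T\le t_+$, which proves (16).

Put $c_0=e^{\varepsilon+1}K$. Applying (16) with $u=\varepsilon+1$ gives
$$\mu[e^{\varepsilon\ell};\text{early},\ \ell>c_0]\le L^Ke^{-\Omega(K)}.\tag{17}$$
Uniformly for $\ell\le c_0$ and $t\le t_+$,
$$\frac{\mu_1}{\mu_0}\ge\frac{r-\ell}{\ell+1}\cdot\frac{e^{vt}-1}{e^t-1}\ge\frac{r-c_0}{c_0+1}\cdot\frac{e^{3\sqrt L}-1}{m\,e^{\sqrt L}}\to\infty.\tag{18}$$

*Proof of (a).* We may assume $a>e-1$. Take $\theta=1+a$ and $c=c_0$. Since $h(a)>1$, equations (15) and (16) show that early races have prior probability $e^{-\Omega(K)}$. Hence $\mathbb P(I_i)\le m^{-a+o(1)}$.

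After normalisation, the likelihood of "yes" equals $e^{\varepsilon\ell}$ for $\ell\le c_0$ and is at most $e^{\varepsilon\ell}$ otherwise. Since $h(a)<e^\varepsilon$, equations (15)–(17) show that the posterior concentrates on early races with $\ell\le c_0$. By (18), $\mathbb P(I_i\mid\text{yes})\to1$.

*Proof of (b).* The prior probability of an early race is continuous in $\theta$. It is $1-e^{-\Omega(K)}$ for fixed $\theta<e$ and $e^{-\Omega(K)}$ for fixed $\theta>e$. We can therefore choose $\theta=e+o(1)$ so that it equals $m^{-a}/2$. By (15)–(18),
$$\mathbb P(I_i\mid\text{early})\to1,\qquad\mathbb P(I_i\mid\text{late})\le m^{-(e-1)+o(1)}.$$

Take $c=D/2$ and $u=\min(\varepsilon,1)$. Given $\ell$, the answer "yes" has probability at most $e^{\varepsilon(\ell-c)}$, and "no" has probability at most $e^{-u(\ell-c)}$. By (15) and (16),
$$\mathbb P(\text{yes}\mid\text{late})\le m^{o(1)}e^{-\varepsilon D/2},\qquad\mathbb P(\text{no}\mid\text{early})\le e^{D(u/2+e^{-u}-1)+o(K)}.$$
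Both are $e^{-\Omega(K)}$, and all claims in (b) follow.

The values of $R^\pm_{m,k}$ follow from Theorem 2, part (a), and part (b) with $a=0$. ∎

For $a>0$, part (b) shows that (1) fails by a power of $m$ with probability tending to one, given $\mathcal A$ and the target's inclusion. Its proof uses only exponential tail bounds on the noise. It therefore also applies to Gaussian noise of any fixed variance.

## 6 Conclusion

Under successive sampling, the all-but-one adversary is not the worst case. Adversaries who know none or all but one of the members obey the usual bound $e^\varepsilon$, and those who know $o(\log m)$ members can achieve only $m^{o(1)}$. For $\log m\ll k\le m/2$, the extreme ratios are $m^{\alpha(\varepsilon)+o(1)}$ and $m^{-(e-1)+o(1)}$.

For a data holder, the choice of design therefore matters. With conditional Poisson, Sampford or Pareto sampling, (1) holds however many members the adversary knows. With successive sampling, no fixed privacy budget gives a bound that is uniform over weights and sample sizes.

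Some limitations remain. The extremal designs have very unequal weights, and their known members were unlikely to be drawn. We have not determined the ratio for typical auxiliary information or for weights of bounded spread. The exponents are asymptotic, so Theorem 1 is the bound to use at a given sample size. Finally, the exact exponents when $k$ is of order $\log m$, and the effect of known non-members, are left open.
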